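# Exact orders of local error bounds for eigenvalue complementarity problems over polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Jelitte and Schönefeld proved a local Lipschitzian error bound for the eigenvalue complementarity problem of a symmetric pencil $\lambda B-A$ with $B$ positive definite. We consider an arbitrary real analytic matrix function and a polyhedral cone, and characterize the valid error bound orders at every solution by complementary Jordan chains. If the eigenvalue is locally isolated, the best order is $1/\ell$, where $\ell$ is the maximal length of a chain starting at the eigenvector. For $n\times n$ matrix polynomials of degree $d\ge1$, the order $1/(nd)$ is valid at every solution and cannot be improved in general. For symmetric problems, the Lipschitzian bound extends to continuously differentiable matrix functions under a scalar nondegeneracy condition and, for the eigenvector alone, to pencils with $B$ positive semidefinite.

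*2020 Mathematics Subject Classification.* 90C33, 90C31, 15A18, 15A22.

*Key words and phrases.* Eigenvalue complementarity problem, Hölderian error bound, Jordan chain, matrix polynomial, polyhedral cone.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a polyhedral convex cone with dual cone $K^*$, and let $M:\mathbb R\to\mathbb R^{n\times n}$ be continuously differentiable. We study the *Eigenvalue Complementarity Problem* (EiCP)

$$\text{Find }(x,\lambda)\text{ with }x\ne0\text{ such that}\quad x\in K,\quad M(\lambda)x\in K^*,\quad x^\top M(\lambda)x=0.$$

Its solution set SOL is assumed to be nonempty, and $X^*$ denotes the projection of SOL onto $\mathbb R^n$. The standard choice of the cone is $K=\mathbb R^n_+$. The EiCP is called *linear* if

$$M(\lambda)=\lambda B-A,\tag{1.1}$$

and *quadratic* if

$$M(\lambda)=\lambda^2C+\lambda B-A.\tag{1.2}$$

See [15, 17, 18] for the basic theory, [1] for a Newton method, and [14] for an application to frictional contact.

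With the Euclidean projector $\Pi_K$ onto $K$, define

$$R(x,\lambda):=x-\Pi_K\big(x-M(\lambda)x\big),\qquad X(\lambda):=\{x\mid R(x,\lambda)=0\}.$$

For $K=\mathbb R^n_+$, this residual equals $\min\{x,M(\lambda)x\}$. A mapping $\Psi$ *provides a local error bound of order* $\gamma\in(0,1]$ at a zero $z^*$ if, for some $c,\varepsilon>0$,

$$c\operatorname{dist}[z,\Psi^{-1}(0)]\le\|\Psi(z)\|^\gamma\quad\text{for all }z\in z^*+\varepsilon\mathbb B.$$

Here $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ its closed unit ball. Bounds of order one are called *Lipschitzian*. They can replace nonsingularity assumptions in the analysis of Newton-type methods [3]. Note that, near a solution of the EiCP, the distances to $R^{-1}(0)$ and to SOL agree.

For (1.1) with $B$ positive definite, the eigenvalue can be eliminated. This leads to

$$F(x):=R\Big(x,\frac{x^\top Ax}{x^\top Bx}\Big)\quad\text{for }x\neq0,\qquad F(0):=0.\tag{1.3}$$

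Fischer, Jelitte and Schönefeld [4, Corollary 3.18] proved that $F$ provides a local Lipschitzian error bound at every $x^*\in X^*$ if $K=\mathbb R^n_+$ and $A,B$ are symmetric. For general $M$, they gave a first-order criterion for such a bound [4, Corollary 3.9]. It assumes $(x^*)^\top M'(\lambda^*)x^*\ne0$, a continuous dependence of the eigenvalue on the eigenvector, and that $M$ takes only finitely many values on the set of eigenvalues.

Recently, Chen, Pan and Qi [2, Proposition 3.4] obtained the Kurdyka–Łojasiewicz exponent $1/2$ on the sphere for functions that are homogeneous quadratic on finitely many polyhedral cones. This also corresponds to symmetric definite pencils. Without symmetry, one can use error bounds for general polynomial systems or polynomial complementarity problems [11, 13], but the orders given there decay exponentially with the dimension.

Our main result, Theorem 3.3, requires neither symmetry nor definiteness. It rests on a notion of *complementary Jordan chain* and contains the following statements.

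- For real analytic $M$, the valid orders at any solution are characterized by a prolongation property of chains.
- If $M$ is real analytic and the eigenvalue is locally isolated, the best order is exactly $1/\ell$, where $\ell$ is the maximal length of a chain starting at the eigenvector.
- If $M$ is a polynomial of degree $d\ge1$, the order $1/(nd)$ is valid at every solution, even if there is a continuum of eigenvalues. This is sharp for all $n$ and $d$.

In Section 3.4 we recover the theorem of [4] and extend its Lipschitzian conclusion in two directions. The first covers all symmetric $M$ with $(x^*)^\top M'(\lambda^*)x^*\ne0$. The second covers the eigenvectors of symmetric pencils with $B$ positive semidefinite. The constants $c$ and $\varepsilon$ are not estimated in this paper.

Several ideas come from other areas. For ordinary eigenvalue problems, it is classical that Jordan chains govern the sensitivity of eigenvalues, see [6, 12]. Higher-order eigenvectors of convex processes appear in [5]. Our prolongation property is modeled on Greenberg's approximation theorem [7], whose relation to Łojasiewicz inequalities is discussed in [19]. For linear inequalities depending semialgebraically on a scalar $t$, Jiang and Luli [10, Section 4] use duality to study jets of feasible curves, and they bound the Hoffman constant by an unspecified power of $1/t$. Our proofs of Theorems 2.5 and 2.7 use related arguments.

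## 2. Polyhedral inclusions with a scalar parameter

We first work with a class of inclusions that contains the EiCP. Section 2.1 introduces chains and two tools. Section 2.2 relates chains to error bounds.

**2.1. Preliminaries.** Let $\mathcal C\subset\mathbb R^q$ be the union of the polyhedral cones $\{y\mid D_ly\ge0\}$, $l=1,\dots,N$, and let $G:\mathbb R\to\mathbb R^{q\times n}$ be continuously differentiable. We consider the inclusion $G(t)x\in\mathcal C$. With the vector $\mathbf 1$ of ones, put

$$r_l(x,t):=\min\{\rho\ge0\mid D_lG(t)x+\rho\mathbf 1\ge0\},\qquad r:=\min_l r_l,$$

$$Z_l(t):=\{x\mid D_lG(t)x\ge0\},\qquad Z(t):=\bigcup_lZ_l(t),\qquad Z:=r^{-1}(0).$$

Throughout, $\kappa$ denotes a positive constant that may change from one occurrence to the next. In this section, *analytic* means real analytic near $t=0$.

Each cone $Z_l(0)$ is nonempty. Applying Hoffman's error bound [8] to each of them, as in [16], gives

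$$\operatorname{dist}[x,Z(0)]\le\kappa\, r(x,0)\quad\text{for all }x\in\mathbb R^n.\tag{2.1}$$

Since $r$ is locally Lipschitz continuous, it follows on bounded sets that

$$\operatorname{dist}[(x,t),Z]\le|t|+\operatorname{dist}[x,Z(0)]\le\kappa\big(|t|+r(x,t)\big).\tag{2.2}$$

**Definition 2.1.** Let $G$ be of class $C^{k-1}$ with Taylor coefficients $G_j:=G^{(j)}(0)/j!$, and let $\sigma\in\{-1,1\}$. A tuple $(x^0,\dots,x^{k-1})$ is a *$\sigma$-chain of length $k$* with *head* $x^0$ if the polynomial

$$y(t):=\sum_{j=0}^{k-1}t^j\sum_{i=0}^jG_{j-i}x^i\tag{2.3}$$

belongs to $\mathcal C$ for all sufficiently small $\sigma t>0$. A *chain* is a $\sigma$-chain for one of the two signs. For analytic $G$, a $\sigma$-chain is *prolongable* if it is an initial segment of $\sigma$-chains of every greater length.

Heads of chains belong to $Z(0)$ because $\mathcal C$ is closed. Replacing $G(t)$ by $G(-t)$ and $x^j$ by $(-1)^jx^j$ exchanges the two signs. We can therefore restrict our proofs to $t>0$.

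**Lemma 2.2.** *Let $G$ be of class $C^{k-1}$ and let $u$ be an analytic curve in $\mathbb R^n$. The first $k$ Taylor coefficients of $u$ form a $\sigma$-chain if and only if*

$$r(u(t),t)=o(|t|^{k-1})\quad\text{as }\sigma t\downarrow0.$$

*If $G$ is of class $C^k$, this is also equivalent to $r(u(t),t)=O(|t|^k)$ as $\sigma t\downarrow0$.*

*Proof.* Let $\sigma=1$, and form $y$ from the coefficients of $u$ as in (2.3). Then $G(t)u(t)-y(t)$ is $o(t^{k-1})$, and it is $O(t^k)$ if $G$ is of class $C^k$. Hence the estimates are necessary.

Conversely, the first estimate yields an index $l$ and a sequence $t_\nu\downarrow0$ along which the negative part of $D_ly(t_\nu)$ is $o(t_\nu^{k-1})$. A polynomial of degree less than $k$ is either nonnegative for all small $t>0$, or at most $-ct^{k-1}$ for all small $t>0$ with some $c>0$. Thus $D_ly(t)\ge0$ for all small $t>0$. □

In particular, initial segments of $\sigma$-chains are $\sigma$-chains. The next lemma is a standard device of asymptotic linear programming, cf. [9].

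**Lemma 2.3.** *Let $Q(t):=\{z\mid E(t)z\ge b(t)\}$ with $E$ and $b$ analytic. Suppose that $Q(t)$ lies in a fixed bounded set for all small $t>0$, and that it is nonempty along some sequence $t\downarrow0$. Then there are analytic curves $v^1,\dots,v^s$ such that*

$$Q(t)=\operatorname{conv}\{v^1(t),\dots,v^s(t)\}\quad\text{for all small }t>0.$$

*Proof.* Consider all sets $I$ of rows for which $E_I$ is square and $\det E_I\not\equiv0$. The curves $v^I:=E_I^{-1}b_I$ are meromorphic at $0$. On a sufficiently short interval $(0,\tau]$, none of these determinants vanishes, and each component of $Ev^I-b$ is identically zero or has no zero. Hence $v^I(t)\in Q(t)$ holds either for all or for no $t\in(0,\tau]$.

Keep the curves of the first kind. For each $t\in(0,\tau]$, their values include all vertices of the polytope $Q(t)$. These curves are bounded as $t\downarrow0$, so they have no pole at $0$. □

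We call $v^1,\dots,v^s$ the *vertex curves* of $Q$.

**2.2. Local error bounds.** The first theorem needs only finite smoothness and involves only chains with the given head.

**Theorem 2.4.** *Let $G$ be of class $C^p$ for an integer $p\ge1$, and let $x^*\in Z(0)$. The following statements are equivalent:*

a) *No chain of length $p+1$ has head $x^*$.*

b) *There is $c>0$ such that $c\big(|t|+\operatorname{dist}[x,Z(0)]\big)\le r(x,t)^{1/p}$ for all $(x,t)$ near $(x^*,0)$.*

*Proof.* b) implies a): For a $\sigma$-chain of length $p+1$ with head $x^*$, put $u(t):=\sum_jt^jx^j$. Lemma 2.2 gives $r(u(t),t)=o(|t|^p)$ as $\sigma t\downarrow0$, which contradicts b).

a) implies b): By (2.2), it suffices to prove $|t|^p\le\kappa\, r(x,t)$ near $(x^*,0)$. Suppose this fails. After passing to a subsequence and possibly reflecting $t$, we obtain an index $l$ and points $(z^\nu,t_\nu)\to(x^*,0)$ with $t_\nu>0$ and $r_l(z^\nu,t_\nu)=o(t_\nu^p)$. Let $T$ be the Taylor polynomial of $G$ of degree $p$, and set

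$$Q(t):=\{(x,\rho)\mid\|x-x^*\|_\infty\le1,\ \ 0\le\rho\le1,\ \ D_lT(t)x+\rho\mathbf 1\ge0\}.$$

Since $G(t)-T(t)=o(t^p)$, there are $\rho_\nu=o(t_\nu^p)$ with $(z^\nu,\rho_\nu)\in Q(t_\nu)$ for large $\nu$. Using the vertex curves $(u^i,\rho^i)$ of $Q$, write

$$(z^\nu,\rho_\nu)=\sum_i\mu_{i,\nu}\big(u^i(t_\nu),\rho^i(t_\nu)\big)$$

as a convex combination. We may assume that $\mu_{i,\nu}\to\mu_i$ for each $i$.

All $\rho^i(t_\nu)$ are nonnegative. Therefore $\mu_i>0$ implies $\rho^i(t_\nu)=o(t_\nu^p)$, and then $\rho^i(t)=O(t^{p+1})$ by analyticity. The analytic curve $u:=\sum_i\mu_iu^i$ satisfies $u(0)=\lim z^\nu=x^*$ and

$$r(u(t),t)\le\sum_i\mu_i\rho^i(t)+\kappa\|G(t)-T(t)\|=o(t^p)\quad\text{as }t\downarrow0.$$

By Lemma 2.2, this contradicts a). □

**Theorem 2.5.** *Let $G$ be analytic and $x^*\in Z(0)\setminus\{0\}$. Then $r$ provides a local error bound of some order at $(x^*,0)$. If $G$ is a polynomial of degree at most $d$, where $d\ge1$, the order $1/(nd)$ is valid.*

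*Proof.* Choose an integer $d\ge1$ such that, for all $j$ and $l$, each $j\times j$ minor of $D_lG(t)$ either is identically zero or vanishes at $0$ to order at most $jd$. In the polynomial case, the given $d$ has this property. We show that

$$\delta:=\operatorname{dist}[(x,t),Z]\quad\text{and}\quad\rho:=r(x,t)$$

satisfy $\delta^{nd}\le\kappa\rho$ near $(x^*,0)$. We may assume $\delta\le1$ and $\rho>0$. If $|t|\le\rho$, the claim follows from (2.2). Otherwise $t\ne0$, and (2.2) gives

$$\delta\le\kappa|t|.\tag{2.4}$$

Choose $l$ with $\rho=r_l(x,t)$, and let $\bar x\ne x$ be the projection of $x$ onto $Z_l(t)$. The optimality conditions and Carathéodory's theorem give

$$\bar x-x=E^\top\mu,\qquad E\bar x=0,\qquad\mu\ge0,$$

where $E$ consists of $j$ linearly independent rows of $D_lG(t)$ and $1\le j\le n$.

Some $j\times j$ minor of $E$ is nonzero. Since there are only finitely many minors, its modulus is at least $|t|^{jd}/\kappa$ for small $|t|$, with $\kappa$ independent of $(x,t)$. Cramer's rule yields $\|\mu\|_1\le\kappa|t|^{-jd}\|\bar x-x\|$. On the other hand,

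$$\|\bar x-x\|^2=\mu^\top E(\bar x-x)=-\mu^\top Ex\le\|\mu\|_1\,\rho.$$

Consequently,

$$|t|^{jd}\,\|\bar x-x\|\le\kappa\rho.\tag{2.5}$$

If $j=n$, then $\bar x=0$, so $\|\bar x-x\|\ge\|x^*\|/2$. Now (2.4) and (2.5) give $\delta^{nd}\le\kappa\rho$. If $j<n$, we also use $\delta\le\|\bar x-x\|$ and obtain $\delta^{jd+1}\le\kappa\rho$. This suffices because $jd+1\le nd$. □

The next lemma turns chains into curves of exact solutions.

**Lemma 2.6.** *Let $G$ be analytic and let $(x^0,\dots,x^{k-1})$ be a $\sigma$-chain. Suppose that $r$ provides a local error bound of order $\gamma$ at $(x^0,0)$ and that $\gamma k>1$. Then there is an analytic curve $\bar u$ with $\bar u(t)\in Z(t)$ for small $\sigma t>0$ whose first $\lceil\gamma k\rceil$ Taylor coefficients are $x^0,\dots,x^{\lceil\gamma k\rceil-1}$.*

*Proof.* Let $\sigma=1$ and $u(t):=\sum_jt^jx^j$, and take a sequence $t_\nu\downarrow0$. By Lemma 2.2 and the error bound, there are $(z^\nu,s_\nu)\in Z$ with

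$$\|z^\nu-u(t_\nu)\|+|s_\nu-t_\nu|=O(t_\nu^{\gamma k}).$$

Since $\gamma k>1$, we have $s_\nu>0$ for large $\nu$. We may assume that $z^\nu\in Z_l(s_\nu)$ with $l$ fixed.

Apply Lemma 2.3 to $\{x\in Z_l(t)\mid\|x-x^0\|_\infty\le1\}$, and write $z^\nu$ as a convex combination of the vertex curves evaluated at $s_\nu$. These curves are Lipschitz continuous near $0$. The same combination evaluated at $t_\nu$ is therefore a point of $Z_l(t_\nu)$ within $O(t_\nu^{\gamma k})$ of $u(t_\nu)$.

Now apply Lemma 2.3 to

$$\{(x,\eta)\mid x\in Z_l(t),\ \ \|x-u(t)\|_\infty\le\eta\le1\}.$$

The minimum of $\eta$ is attained at a vertex. Hence one vertex curve $(\bar u,\eta)$ satisfies $\eta(t_\nu)=O(t_\nu^{\gamma k})$ along a subsequence. By analyticity, $\eta(t)=O(t^{\lceil\gamma k\rceil})$. Thus $\bar u(t)-u(t)=O(t^{\lceil\gamma k\rceil})$ as $t\downarrow0$. □

**Theorem 2.7.** *Let $G$ be analytic, $x^*\in Z(0)\setminus\{0\}$, and $\gamma\in(0,1]$. The following statements are equivalent:*

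a) *$r$ provides a local error bound of order $\gamma$ at $(x^*,0)$.*

b) *There is $\varepsilon>0$ such that, for both signs $\sigma$ and every $\sigma$-chain of length $k>1/\gamma$ with head in $x^*+\varepsilon\mathbb B$, the initial segment of length $\lceil\gamma k\rceil$ is a prolongable $\sigma$-chain.*

*Proof.* a) implies b): The error bound also holds at $(x^0,0)$ for all $x^0\in Z(0)$ near $x^*$. So Lemma 2.6 applies. By Lemma 2.2, the Taylor coefficients of the resulting curve $\bar u$ form $\sigma$-chains of every length.

b) implies a): We may assume $\varepsilon<\|x^*\|$. We first note the following fact.

$(\ast)$ *Every prolongable $\sigma$-chain with nonzero head consists of the first Taylor coefficients of an analytic curve $\bar u$ with $\bar u(t)\in Z(t)$ for small $\sigma t>0$.*

Indeed, Theorem 2.5 gives an order $\gamma_0$ at the head. Prolong the chain to a length $k'$ such that $\gamma_0k'$ exceeds its original length, and apply Lemma 2.6.

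Suppose now that a) fails. Then there are $(z^\nu,t_\nu)\to(x^*,0)$ such that

$$\delta_\nu:=\operatorname{dist}[(z^\nu,t_\nu),Z]>0\quad\text{and}\quad\rho_\nu:=r(z^\nu,t_\nu)$$

satisfy $\rho_\nu^\gamma=o(\delta_\nu)$. In particular, $\rho_\nu=o(\delta_\nu)$, so (2.2) gives $\delta_\nu\le\kappa|t_\nu|$. We may therefore assume that $t_\nu>0$ and that $\rho_\nu=r_{l_0}(z^\nu,t_\nu)$ with $l_0$ fixed.

We next express the distance to each cone $Z_l(t)$ by linear functions. Lemma 2.3, applied to $Z_l(t)\cap[-1,1]^n$, gives finitely many analytic curves that generate $Z_l(t)$ for small $t>0$. Hence

$$W_l(t):=\{w\mid\|w\|_1\le1,\ \ w^\top x\le0\text{ for all }x\in Z_l(t)\}$$

is described by finitely many inequalities with analytic coefficients, and Lemma 2.3 applies to $W_l$. By linear programming duality, the distance of a point $z$ to $Z_l(t)$ in the maximum norm equals $\max\{w^\top z\mid w\in W_l(t)\}$. After passing to a subsequence, we thus find for each $l$ a vertex curve $w^l$ of $W_l$ with

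$$w^l(t_\nu)^\top z^\nu\ge\delta_\nu/\sqrt n\quad\text{for all }\nu.$$

Let $U\subset x^*+\varepsilon\mathbb B$ be a closed cube centered at $x^*$. Let $Q(t)$ be the set of all $(x,\rho,\eta)\in U\times[0,1]\times[0,t]$ with

$$D_{l_0}G(t)x+\rho\mathbf 1\ge0\qquad\text{and}\qquad\eta\le w^l(t)^\top x\quad\text{for }l=1,\dots,N.$$

For small $t>0$, every element of $Q(t)$ satisfies

$$r(x,t)\le\rho\qquad\text{and}\qquad\eta\le\operatorname{dist}[x,Z(t)].\tag{2.6}$$

Moreover, there is $c>0$ with $(z^\nu,\rho_\nu,c\delta_\nu)\in Q(t_\nu)$ for all large $\nu$.

Suppose that each vertex curve of $Q$ satisfies an estimate $\eta(t)\le\kappa\rho(t)^\gamma$ for small $t>0$. Since $\rho\mapsto\rho^\gamma$ is concave, such an estimate then holds on all of $Q(t)$. This contradicts $\rho_\nu^\gamma=o(\delta_\nu)$. So some vertex curve $(u,\rho,\eta)$ satisfies no such estimate.

For this curve, $\eta\not\equiv0$, and (2.6) shows that $\rho\not\equiv0$. Let $a$ and $k$ be the orders of vanishing of $\eta$ and $\rho$ at $0$. The failure of the estimate and $\eta(t)\le t$ give

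$$1\le a<\gamma k.$$

By (2.6) and Lemma 2.2, the first $k$ Taylor coefficients of $u$ form a $1$-chain with head $u(0)\in U$. Statement b) and $(\ast)$ provide a curve $\bar u(t)\in Z(t)$ with $u(t)-\bar u(t)=O(t^{\lceil\gamma k\rceil})$. Then (2.6) yields $\eta(t)=O(t^{\lceil\gamma k\rceil})$, which contradicts $a<\gamma k$. □

## 3. Error bounds for eigenvalue complementarity problems

We now write the EiCP as an inclusion of the above type and derive the main theorem. Examples on its sharpness follow. The last subsection treats symmetric and linear problems. We fix $(x^*,\lambda^*)\in\mathrm{SOL}$ and put $w^*:=M(\lambda^*)x^*$.

**3.1. Reformulation of EiCPs.** Set

$$\mathcal C:=\{(x,w)\in K\times K^*\mid x^\top w=0\},\qquad G(t):=\begin{pmatrix}I\\M(\lambda^*+t)\end{pmatrix}.$$

For $w\in K^*$, the set $K\cap w^\perp$ is a face of $K$. Therefore

$$\mathcal C=\bigcup_\Phi\ \Phi\times(K^*\cap\Phi^\perp),\tag{3.1}$$

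where $\Phi$ runs through the finitely many nonempty faces of $K$. Thus Section 2 applies, with $Z(t)=X(\lambda^*+t)$.

We call the resulting chains *complementary Jordan chains at* $\lambda^*$. Explicitly, put

$$w^j:=\sum_{i=0}^j\frac{1}{(j-i)!}M^{(j-i)}(\lambda^*)\,x^i.$$

Then $(x^0,\dots,x^{k-1})$ is a $\sigma$-chain if and only if

$$\Big(\sum_{j<k}t^jx^j,\ \sum_{j<k}t^jw^j\Big)\in\mathcal C\quad\text{for all small }\sigma t>0.\tag{3.2}$$

For $K=\mathbb R^n$, this means $w^0=\dots=w^{k-1}=0$, which are the usual equations of a Jordan chain [6]. For $K=\mathbb R^n_+$, it means that, for each $i$, one of the sequences $(\sigma^jx_i^j)_{j<k}$ and $(\sigma^jw_i^j)_{j<k}$ vanishes and the other is lexicographically nonnegative.

If $M$ is real analytic near $\lambda^*$, the *index* $\ell(x^*,\lambda^*)$ is the supremum of the lengths of all chains with head $x^*$. We say that $\lambda^*$ is *locally isolated at* $x^*$ if all solutions $(x,\lambda)$ near $(x^*,\lambda^*)$ have $\lambda=\lambda^*$. The normalized eigenvector need not be isolated in this case.

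**Lemma 3.1.** *For all $(x,\lambda)$, the vector $e:=R(x,\lambda)$ satisfies*

$$\big(x-e,\ M(\lambda)x-e\big)\in\mathcal C.\tag{3.3}$$

*Moreover, $\kappa^{-1}r(x,\lambda-\lambda^*)\le\|e\|\le\kappa\, r(x,\lambda-\lambda^*)$ with $\kappa$ independent of $(x,\lambda)$.*

*Proof.* Let $w:=M(\lambda)x$. By Moreau's decomposition, $x-e=\Pi_K(x-w)$ and $w-e=\Pi_{K^*}(w-x)$ are orthogonal. This gives (3.3) and $\operatorname{dist}[(x,w),\mathcal C]\le\sqrt2\|e\|$.

The mapping $(x,w)\mapsto x-\Pi_K(x-w)$ is Lipschitz continuous and vanishes on $\mathcal C$, so $\|e\|\le\kappa\operatorname{dist}[(x,w),\mathcal C]$. By Hoffman's error bound for the cones in (3.1), this distance and $r(x,\lambda-\lambda^*)$ bound each other up to constant factors. □

As in [4, Section 3.1], the eigenvalue can be eliminated if

$$(x^*)^\top M'(\lambda^*)x^*\ne0.\tag{3.4}$$

In this case, the implicit function theorem gives a continuously differentiable function $f$ such that, near $(x^*,\lambda^*)$, the equation $x^\top M(\lambda)x=0$ is equivalent to $\lambda=f(x)$. We define $F(x):=R(x,f(x))$ near $x^*$, in agreement with (1.3).

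**Lemma 3.2.** *Suppose that (3.4) holds. Then $F$ provides a local error bound of order $\gamma$ at $x^*$ if and only if $R$ does so at $(x^*,\lambda^*)$.*

*Proof.* Near $(x^*,\lambda^*)$, SOL is the graph of $f$ over $F^{-1}(0)$. So the bound for $R$, evaluated at $(x,f(x))$, gives the bound for $F$.

For the converse, let $e:=R(x,\lambda)$. From (3.3) we get $x^\top M(\lambda)x=e^\top(x+M(\lambda)x-e)$. Hence, by (3.4) and the mean value theorem,

$$|\lambda-f(x)|\le\kappa|x^\top M(\lambda)x|\le\kappa\|e\|$$

near $(x^*,\lambda^*)$. Since $R$ is locally Lipschitz continuous, $\|F(x)\|\le\kappa\|e\|$ follows. Therefore

$$\operatorname{dist}[(x,\lambda),\mathrm{SOL}]\le|\lambda-f(x)|+\kappa\operatorname{dist}[x,F^{-1}(0)]\le\kappa\|e\|^\gamma.\qquad\square$$

**3.2. Exact orders.** The following theorem is our main result.

**Theorem 3.3.** *Let $K$ be a polyhedral convex cone and $(x^*,\lambda^*)\in\mathrm{SOL}$. All chains below are complementary Jordan chains at $\lambda^*$.*

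a) *Let $M$ be of class $C^p$ with $p\ge1$. There is $c>0$ with*

$$c\big(|\lambda-\lambda^*|+\operatorname{dist}[x,X(\lambda^*)]\big)\le\|R(x,\lambda)\|^{1/p}\quad\text{near }(x^*,\lambda^*)\tag{3.5}$$

*if and only if no chain of length $p+1$ has head $x^*$.*

b) *Let $M$ be real analytic near $\lambda^*$, and let $\gamma\in(0,1]$. Then $R$ provides a local error bound of order $\gamma$ at $(x^*,\lambda^*)$ if and only if there is $\varepsilon>0$ with the following property. For both signs $\sigma$ and every $\sigma$-chain of length $k>1/\gamma$ with head in $x^*+\varepsilon\mathbb B$, the initial segment of length $\lceil\gamma k\rceil$ is a prolongable $\sigma$-chain.*

c) *Let $M$ be real analytic near $\lambda^*$. The index $\ell:=\ell(x^*,\lambda^*)$ is finite if and only if $\lambda^*$ is locally isolated at $x^*$. In this case, $R$ provides a local error bound of order $\gamma$ at $(x^*,\lambda^*)$ if and only if $\gamma\le1/\ell$.*

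d) *Let $M$ be a polynomial of degree at most $d$, where $d\ge1$, and let $m\le n$ be the dimension of the face $K\cap(w^*)^\perp$. Then $R$ provides a local error bound of order $1/(md)$ at $(x^*,\lambda^*)$, and hence one of order $1/(nd)$.*

*If (3.4) holds, the assertions on orders in* b)–d) *are also true for $F$ at $x^*$.*

*Proof.* By Lemma 3.1, statements a) and b) follow from Theorems 2.4 and 2.7, respectively.

To prove c), let first $\ell$ be finite. Then a) with $p=\ell$ shows that $\lambda^*$ is locally isolated and that all orders $\gamma\le1/\ell$ are valid. Conversely, let $\lambda^*$ be locally isolated. Then

$$\operatorname{dist}[(x,\lambda),\mathrm{SOL}]\ge|\lambda-\lambda^*|\quad\text{near }(x^*,\lambda^*).$$

By Lemmas 2.2 and 3.1, a $\sigma$-chain of length $k$ with head $x^*$ yields a curve $u$ with $u(0)=x^*$ and $R(u(t),\lambda^*+t)=O(|t|^k)$ as $\sigma t\downarrow0$. So every valid order $\gamma$ satisfies $\gamma k\le1$. Some order is valid by Theorem 2.5. Hence $\ell$ is finite, and no order above $1/\ell$ is valid.

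To prove d), let $L$ be the span of $K\cap(w^*)^\perp$, and note that $x^*\in L\setminus\{0\}$. For $(x,\lambda)$ near $(x^*,\lambda^*)$, put $e:=R(x,\lambda)$ and $z:=x-e$. The pair in (3.3) is close to $(x^*,w^*)$. Since the union (3.1) is finite and its members are closed, this pair lies in a member $\Phi\times(K^*\cap\Phi^\perp)$ that also contains $(x^*,w^*)$. Thus $w^*\perp\Phi$, and so $z\in\Phi\subset L$.

Theorem 2.5, applied to the restriction of $G(t)$ to the $m$-dimensional space $L$, now gives

$$\operatorname{dist}[(x,\lambda),R^{-1}(0)]\le\|e\|+\kappa\|R(z,\lambda)\|^{1/(md)}\le\kappa\|e\|^{1/(md)}.$$

The last step uses the local Lipschitz continuity of $R$. The final assertion of the theorem is Lemma 3.2. □

For $K=\mathbb R^n_+$, the number $m$ counts the zero components of $M(\lambda^*)x^*$. Criterion b) involves chains of all lengths, and we do not claim that it is a finite test. Criterion a) depends only on the derivatives of $M$ at $\lambda^*$ up to order $p$.

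**3.3. Discussion of sharpness and assumptions.** The first example shows that the order $1/(nd)$ is optimal.

**Example 3.4.** Let $K=\mathbb R^n_+$, and let $u^1,\dots,u^n$ be an orthonormal basis such that all components of $u^1$ are positive. Define matrices $J$ and $S$ by

$$Ju^1=0,\qquad Ju^{j+1}=u^j,\qquad Su^j=u^{n+1-j}.$$

The curve $x(s):=\sum_{j=1}^ns^{j-1}u^j$ satisfies $(sI-J)x(s)=s^nu^n$. Consider

$$M_1(\lambda):=\lambda^dI-J,\qquad M_2(\lambda):=\lambda^dS-SJ.$$

In both cases, $(u^1,0)$ is a solution, $R(x,\lambda)=M_i(\lambda)x$ near this solution, and $M_i(\lambda)$ is nonsingular for $\lambda\ne0$. For small $\lambda$, the point $(x(\lambda^d),\lambda)$ therefore has distance at least $|\lambda|$ from SOL, while its residual has norm $|\lambda|^{nd}$. No order above $1/(nd)$ is valid.

The matrices $S$ and $SJ$ are symmetric. Indeed, in the chosen basis their entries equal one for $i+j=n+1$ and $i+j=n+2$, respectively, and zero otherwise.

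The same argument shows that the best order at $(u^1,1)$ is $1/n$ for

$$M_3(\lambda):=\lambda\big(I+\tfrac12J\big)-I=-\tfrac\lambda2(sI-J),\qquad s:=2(1-\lambda)/\lambda.$$

Here $I+\frac12J$ is positive definite because $\|J\|\le1$.

The theorem of [4] assumes that $A$ is symmetric, that $B$ is positive definite, and that $B$ is symmetric. For $d=1$, the mappings $M_1$, $M_2$, $M_3$ show that omitting any one of these hypotheses lowers the worst-case order for $R$ from $1$ to exactly $1/n$. □

If the eigenvalue is not locally isolated, the best order need not be the reciprocal of an integer.

**Example 3.5.** Let $K=\mathbb R^3_+$, let $a,b$ be positive even integers, and set

$$M(\lambda)x:=\big(0,\ -\lambda^bx_2,\ \lambda^ax_1-x_2-x_3\big)^\top.$$

We show that the best order at $x^*=(1,0,0)$, $\lambda^*=0$ is $\gamma:=a/(a+b)$.

Every solution has $x_2=0$. This follows from the second row if $\lambda\ne0$, and from the third row if $\lambda=0$. At $x=(1,\lambda^a,0)$, the distance to SOL is thus at least $\lambda^a$, while $\|R(x,\lambda)\|=\lambda^{a+b}$. So no order above $\gamma$ is valid.

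Conversely, let $(x,\lambda)$ be near $(x^*,0)$ and $\rho:=\|R(x,\lambda)\|\le1$. Then

$$x_2\ge-\rho,\qquad x_3\ge-\rho,\qquad\lambda^bx_2\le\rho,\qquad x_2\le2\lambda^a+2\rho.$$

Using the last inequality if $\lambda^{a+b}\le\rho$, and the third one otherwise, we obtain $|x_2|\le4\rho^\gamma$. Moreover, $|\min\{x_3,\lambda^ax_1-x_3\}|\le\rho+|x_2|$. Replace $x_2$ by $0$, and replace $x_3$ by the nearer of the numbers $0$ and $\lambda^ax_1$. This gives a solution at distance at most $\rho+2|x_2|\le9\rho^\gamma$.

Hence every rational number in $(0,1)$ is the best order at a solution of some polynomial EiCP with $n=3$. □

**3.4. Application to symmetric and linear eigenvalue complementarity problems.** Under (3.4), symmetry excludes chains of length two. It is needed only at $\lambda^*$, and only in a weak form.

**Theorem 3.6.** *Let $M$ be continuously differentiable and let (3.4) hold. Suppose that $M(\lambda^*)^\top x^*=\theta w^*$ for some $\theta\in\mathbb R$, as is the case if $M(\lambda^*)$ is symmetric. Then (3.5) holds with $p=1$. In particular, $R$ and $F$ provide local Lipschitzian error bounds at $(x^*,\lambda^*)$ and $x^*$, respectively.*

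*Proof.* Suppose that $(x^*,x^1)$ is a $\sigma$-chain, and let $w^1=M(\lambda^*)x^1+M'(\lambda^*)x^*$. For small $\sigma t>0$, condition (3.2) gives

$$t(w^*)^\top x^1=(w^*)^\top(x^*+tx^1)\ge0,\qquad t(x^*)^\top w^1=(x^*)^\top(w^*+tw^1)\ge0.$$

It also shows that the polynomial $(x^*+tx^1)^\top(w^*+tw^1)$ vanishes identically. Its linear coefficient is $(w^*)^\top x^1+(x^*)^\top w^1$, so both summands are zero. Therefore

$$0=(x^*)^\top w^1=\theta(w^*)^\top x^1+(x^*)^\top M'(\lambda^*)x^*=(x^*)^\top M'(\lambda^*)x^*,$$

which contradicts (3.4). Theorem 3.3 a) and Lemma 3.2 complete the proof. □

For the quadratic EiCP (1.2), every solution satisfies

$$\big(x^\top M'(\lambda)x\big)^2=(x^\top Bx)^2+4(x^\top Cx)(x^\top Ax).$$

Thus Theorem 3.6 applies at every solution if $A,B,C$ are symmetric and the right-hand side is positive on $K\setminus\{0\}$. The latter holds, for instance, if $A$ and $C$ are strictly copositive on $K$.

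The next result allows (3.4) to fail.

**Theorem 3.7.** *Let $M$ be given by (1.1) with $A,B$ symmetric and $B$ positive semidefinite. Then there are $c,\varepsilon>0$ such that*

$$c\operatorname{dist}[x,X(\lambda^*)]\le\|R(x,\lambda)\|\quad\text{for all }x\in\mathbb R^n\text{ and }|\lambda-\lambda^*|\le\varepsilon.\tag{3.6}$$

*Moreover, $R$ provides a local error bound of order $1/2$ at $(x^*,\lambda^*)$. This order cannot be improved in general.*

*Proof.* Let $t:=\lambda-\lambda^*$ with $|t|\le1$, and put $e:=R(x,\lambda)$ and $z:=x-e$. By (3.1) and (3.3), there is a face $\Phi$ with $z\in\Phi$ and $M(\lambda)x-e\perp\Phi$. Let $P$ be the orthogonal projector onto $V:=\operatorname{span}\Phi$, and let $H:=PM(\lambda^*)P$. Then

$$Hz+tPBz=PM(\lambda)z=P\big(e-M(\lambda)e\big).$$

Let $P_0$ be the orthogonal projector onto $V\cap\ker H$. We have $P_0P=P_0$, and $P_0H=0$ because $H$ is symmetric. Hence

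$$|t|\,\|P_0Bz\|\le\kappa\|e\|,\qquad\|Hz\|\le\kappa\|e\|+|t|\,\|Bz\|.\tag{3.7}$$

If $v\in V$ satisfies $Hv=0$ and $P_0Bv=0$, then $v^\top Bv=v^\top P_0Bv=0$, and so $Bv=0$. This inclusion of kernels implies

$$\|Bv\|\le\kappa\big(\|Hv\|+\|P_0Bv\|\big)\quad\text{for all }v\in V.$$

Together with (3.7), it gives $|t|\,\|Bz\|\le\kappa\|e\|+\kappa t^2\|Bz\|$. The constants can be chosen uniformly over the finitely many faces. For $|t|\le\varepsilon$ with $\varepsilon$ small, the last term can be absorbed on the left. Since $x=z+e$, we obtain

$$|t|\,\|Bx\|\le\kappa\|e\|,\qquad\|R(x,\lambda^*)\|\le\|e\|+|t|\,\|Bx\|\le\kappa\|e\|.\tag{3.8}$$

Now (2.1) and Lemma 3.1 yield (3.6).

The set $Y:=X(\lambda^*)\cap\ker B$ is contained in $X(\lambda)$ for every $\lambda$. Hoffman's error bound for the cones $Z_l(0)\cap\ker B$ gives

$$\operatorname{dist}[x,Y]\le\kappa\big(\|R(x,\lambda^*)\|+\|Bx\|\big).$$

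By (3.6) and (3.8), the distance $\delta$ of $(x,\lambda)$ to $R^{-1}(0)$ therefore satisfies

$$\delta\le|t|+\kappa\|e\|\qquad\text{and}\qquad|t|\,\delta\le\kappa\|e\|.$$

Use the first inequality if $|t|\le\|e\|^{1/2}$, and the second one otherwise. This proves the order $1/2$.

For sharpness, take $K=\mathbb R^2_+$, $A=0$, $B=\operatorname{diag}(0,1)$, $x^*=(1,0)$ and $\lambda^*=0$. All solutions satisfy $\lambda x_2=0$. For small $t>0$, the point $((1,t),t)$ has distance $t$ from SOL, while its residual has norm $t^2$. □

We finally return to the mapping (1.3), now without any symmetry.

**Corollary 3.8.** *Let $M$ be given by (1.1), where $A$ is arbitrary and $x^\top Bx>0$ for all $x\ne0$. Let $F$ be given by (1.3).*

a) *Every solution has index $\ell(x^*,\lambda^*)\le n$, and $F$ provides a local error bound of order $\gamma$ at $x^*$ if and only if $\gamma\le1/\ell(x^*,\lambda^*)$.*

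b) *If $\bar\ell$ is the largest index of a solution, there is $c>0$ with*

$$c\operatorname{dist}[x,X^*\cup\{0\}]\le\|x\|^{1-1/\bar\ell}\,\|F(x)\|^{1/\bar\ell}\quad\text{for all }x\ne0.$$

c) *If $A$ and $B$ are symmetric, then $\bar\ell=1$.*

*Proof.* We recall the standard argument that there are finitely many eigenvalues, cf. [15, 17]. By (3.1), each solution satisfies $x\in\Phi$ and $M(\lambda)x\perp\Phi$ for some face $\Phi\ne\{0\}$. If the columns of $W$ form a basis of $\operatorname{span}\Phi$, then $\det(W^\top M(\lambda)W)=0$. This polynomial in $\lambda$ has the nonzero leading coefficient $\det(W^\top BW)$. Hence the eigenvalues form a finite set, and each of them is locally isolated.

Condition (3.4) holds at every solution. Thus a) follows from Theorem 3.3 c) and d), and c) follows from Theorem 3.6.

For b), note that $F^{-1}(0)=X^*\cup\{0\}$ and that $F$ is continuous on the unit sphere. The estimate holds near each zero of $F$ on the sphere by a), and near every other point of the sphere by continuity. By compactness, it holds on the whole sphere. Both sides are positively homogeneous of degree one, which proves b). □

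For $K=\mathbb R^n_+$, statements a) and c) contain [4, Corollary 3.18].

**Remark 3.9.** Without symmetry, deciding whether $F$ provides a local Lipschitzian error bound at a given solution is co-NP-hard, even for $K=\mathbb R^n_+$ and $B=I$. For an integer matrix $E$ of size $(n-1)\times(n-1)$, take

$$A:=-\begin{pmatrix}0&\mathbf 1^\top\\0&E\end{pmatrix},\qquad x^*:=(1,0,\dots,0),\qquad\lambda^*:=0.$$

For $x^1=(\xi,y)$ we have $w^1=(1+\mathbf 1^\top y,\ Ey)$. Thus $(x^*,x^1)$ is a $\sigma$-chain if and only if $\mathbf 1^\top y=-1$ and $\min\{\sigma y,\sigma Ey\}=0$. Such a chain exists if and only if $\min\{v,Ev\}=0$ has a solution $v\ne0$. By Corollary 3.8 a), the Lipschitzian bound at $x^*$ therefore holds exactly when $E$ is an $R_0$-matrix. Recognizing $R_0$-matrices with integer entries is co-NP-complete [20]. □

## References

[1] S. Adly and A. Seeger, *A nonsmooth algorithm for cone-constrained eigenvalue problems*, Comput. Optim. Appl. **49** (2011), 299–318.

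[2] Y. Chen, S. Pan and A. Qi, *Explicit KL exponents for PLQ functions on the sphere*, arXiv:2611.32392, 2026.

[3] F. Facchinei, A. Fischer and M. Herrich, *A family of Newton methods for nonsmooth constrained systems with nonisolated solutions*, Math. Methods Oper. Res. **77** (2013), 433–443.

[4] A. Fischer, M. Jelitte and K. Schönefeld, *A local analysis for eigenvalue complementarity problems*, Pure Appl. Funct. Anal. **6** (2021), 1191–1210.

[5] P. Gajardo and A. Seeger, *Higher-order spectral analysis and weak asymptotic stability of convex processes*, J. Math. Anal. Appl. **318** (2006), 155–174.

[6] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*, Academic Press, New York, 1982.

[7] M. J. Greenberg, *Rational points in Henselian discrete valuation rings*, Publ. Math. Inst. Hautes Études Sci. **31** (1966), 59–64.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

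[9] R. G. Jeroslow, *Asymptotic linear programming*, Oper. Res. **21** (1973), 1128–1141.

[10] F. Jiang and G. K. Luli, *Smooth solutions to systems of linear inequalities on $\mathbb R$*, arXiv:2606.22805, 2026.

[11] G. Li, B. S. Mordukhovich and T. S. Pham, *New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors*, Math. Program. **153** (2015), 333–362.

[12] N. Papathanasiou and P. Psarrakos, *On condition numbers of polynomial eigenvalue problems with nonsingular leading coefficients*, arXiv:0907.3859, 2009.

[13] T.-S. Pham and C. H. Nguyen, *Complementary problems with polynomial data*, arXiv:1908.00332, 2019.

[14] A. Pinto da Costa, J. A. C. Martins, I. N. Figueiredo and J. J. Júdice, *The directional instability problem in systems with frictional contacts*, Comput. Methods Appl. Mech. Engrg. **193** (2004), 357–384.

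[15] M. Queiroz, J. J. Júdice and C. Humes Jr., *The symmetric eigenvalue complementarity problem*, Math. Comp. **73** (2004), 1849–1863.

[16] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study **14** (1981), 206–214.

[17] A. Seeger, *Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions*, Linear Algebra Appl. **292** (1999), 1–14.

[18] A. Seeger, *Quadratic eigenvalue problems under conic constraints*, SIAM J. Matrix Anal. Appl. **32** (2011), 700–721.

[19] B. Teissier, *Some resonances of Łojasiewicz inequalities*, arXiv:1203.0480, 2012.

[20] P. Tseng, *Co-NP-completeness of some matrix classification problems*, Math. Program. **88** (2000), 183–192.
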